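# Half a Layer More: Optimal Representation of Oscillatory Functions by ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler and Nagaraj bounded the square loss of networks with $D$ ReLU layers and $N$ units on the Fourier class $\mathcal G_K$ by a dimension-free multiple of $(D/N)^{D/K}$, for $D\le K$. They left open whether the exponent keeps growing when $D>K$. We settle this for $N\le DR$, where $R$ is the frequency of the target relative to the size of the domain.

1. Their inequality remains true for $K<D\le K+\frac12$.
2. It fails for every $D>K+\frac12$. For targets of large bandwidth $R$, depth $D\ge2$ and $DR^{1/D}\le N\le DR$, the worst-case loss is $(DR^{1/D}/N)^{2D/(2D-1)}$ up to universal constants.
3. The obstruction is a direct sum theorem at every depth. Approximating $\sum_{i\le d}\cos(\omega x_i)$ on $[-1,1]^d$ to small constant relative square loss takes $\Theta\big(dD(\omega^{1/D}-1)\big)$ units, which is $d$ times the cost of one summand.

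The lower bounds allow arbitrary weights. Their proof replaces the counting of oscillations by an estimate for the logarithmic barriers of the network's linear regions.

## 1 Introduction

A function with an integrable Fourier transform is an average of sinusoids, and $m$ random samples from this average give square loss $O(1/m)$ in any dimension [1]. A network of depth $D$ can oscillate $R$ times using about $DR^{1/D}$ units [3]. Bresler and Nagaraj [2] combined these facts by building a separate deep network for each sample. For a target of frequency $R$ on a Euclidean ball, the resulting loss is $O(DR^{1/D}/N)$.

Their lower bound shows that one sinusoid needs about $DR^{1/D}$ units. It therefore matches their upper bound at the point where the network does no better than the zero function, up to a constant factor. Once many sinusoids are affordable, they might share units, and an argument about one sinusoid cannot exclude this.

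The closest later work is that of Liao and Ming [4] and Liao, Ming and Yu [5]. On the cube they obtain the optimal error $N^{-D/K}$ in $L^p$, $2\le p<\infty$, when $D\le K/2$. At a given frequency $R$ their square loss is again of order $R^{1/D}/N$, and their lower bounds again count oscillations along a line. Ma and Yang [6] obtain rates beyond $1/N$ with growing depth, but the gain in the exponent vanishes as the dimension grows.

Other lower bound methods do not resolve the question. Restriction to a line [7, 8] gives a size bound that does not grow with the number of sinusoids. Counting linear regions [9] loses in the exponent of $R$, since a network with constant relative loss may ignore a constant fraction of the sinusoids. Communication complexity gives $\Omega(d/\log d)$ units in $L^2$ for explicit functions of $d$ variables [10], with no dependence on frequency. Safran [11] separates all adjacent depths exponentially, using a specially constructed distribution at exponential radius.

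We determine how much sharing is possible when $N\le DR$. The optimal number of units for loss $\epsilon$ is of order
$$DR^{1/D}\,\epsilon^{-1+1/(2D)},$$
compared with $DR^{1/D}\epsilon^{-1}$ in [2]. In the notation of [2], the admissible depths grow by exactly half a layer.

**Organization.** Section 2 fixes the setting and Section 3 describes the ideas. The theorems appear in Section 4 and the supporting lemmas in Section 5. Section 6 proves the upper bound and Section 7 the lower bounds.

## 2 Notation, Problem Setup, and Effective Frequency

**Notation.** A network of depth $D$ alternates affine maps with $D$ layers of units $\mathsf{ReLU}(t)=\max(t,0)$ and ends with a linear map. Its size is the total number of units. The zero function counts as a network of size $0$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\partial_v$ for the derivative in direction $v$. The letter $C$ denotes universal constants. Throughout,
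$$\gamma=\frac{2D}{2D-1},\qquad \kappa_D(\omega)=D(\omega^{1/D}-1).$$

**The representation problem.** Let $\mu$ be a probability measure on the ball $B_d(r)=\{x\in\mathbb R^d:\|x\|\le r\}$. The *loss* of a network $\hat f$ is $\int(f-\hat f)^2d\mu$. The network may depend on both $f$ and $\mu$.

**Fourier norms.** As in [2], let $f(x)=(2\pi)^{-d}\int e^{-i\langle\xi,x\rangle}F(d\xi)$ be real valued, with $F$ a finite complex measure. Put
$$C_f^\alpha=(2\pi)^{-d}\int\|\xi\|^\alpha\,|F|(d\xi).$$
For real $K\ge1$, the class $\mathcal G_K$ consists of those $f$ with $C_f^0+C_f^{1/K}<\infty$. For $f\neq0$, let $\nu_f$ be $|F|$ normalized to a probability measure. Then, for a suitable phase $\theta$,
$$f(x)=C_f^0\,\mathbb E_{\xi\sim\nu_f}\cos(\langle\xi,x\rangle+\theta(\xi)).\tag{1}$$

Define the *effective frequency* $R_K(f)$ by
$$R_K(f)^{1/K}=1+r^{1/K}C_f^{1/K}/C_f^0 .$$
In these terms, Theorem 1 of [2] provides, for $D\le K$, a network of depth $D$ and size at most $N$ with
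$$\int(f-\hat f)^2d\mu\le C\,(C_f^0)^2\Big(\frac{D\,R_K(f)^{1/D}}{N}\Big)^{D/K}.\tag{2}$$

**Example 1.** Say that $f$ has *bandwidth* $R\ge1$ if $F$ is supported in $\{\|\xi\|\le R/r\}$. Then $R_K(f)^{1/K}\le2R^{1/K}$ for all $K$. Let $\mathcal E(D,N,R)$ be the supremum, over all $d$, all $\mu$ and all such $f$ with $C_f^0\le1$, of the infimal loss at depth $D$ and size at most $N$. Taking $K=D$ in (2) gives $\mathcal E\le CDR^{1/D}/N$.

**Example 2.** The function
$$f_{d,R}(x)=\frac1d\sum_{i=1}^d\cos(Rx_i/r)$$
has bandwidth $R$, norm $C^0_f=1$, and $R_K(f)^{1/K}=1+R^{1/K}$. We pair it with the uniform measure $\mu_d$ on the inscribed cube $[-r/\sqrt d,\,r/\sqrt d]^d$.

## 3 Sharing Units to Improve Representation

This section is informal, and takes $r=1$. The argument has three steps.

1. A measure on the unit ball has at most $m$ principal directions with second moment above $1/m$. We quantize such directions once, in the first layer. Each of $m$ sampled sinusoids can read from the quantizer a whole number of periods to subtract from its phase. This costs connections but no further units.
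2. In the remaining directions a typical phase has size $R/\sqrt m$ in place of $R$. Folding it for every sample costs $mD(R/\sqrt m)^{1/D}$ units in total and gives loss $1/m$. Eliminating $m$ produces the exponent $\gamma$.
3. Example 2 with $d=m$ has $m$ independent phases, each of size $R/\sqrt m$. So the construction is optimal if independent sinusoids cannot share units.

For the last step we attach to each input the Dikin ellipsoid [12] of its linear region. A new hyperplane is unlikely to pass very close to a random input, when distance is measured by that ellipsoid. This holds with no dependence on the dimension or the shape of the region. If we shrink all ellipsoids by a factor $\Lambda$ before each layer, then each unit reduces their expected log-volume by only $O(1/\Lambda)$ more. With far fewer than $dD\Lambda$ units, most of the $d$ axes therefore shrink by only about $\Lambda$ per layer. The network is affine along those axes, so it misses the curvature of any target that oscillates on a finer scale.

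Linearizing one layer at a time is in the spirit of random restrictions [14] and of [11].

## 4 Main Results

**Theorem 1.** *Let $D\ge2$ and $D-\frac12\le K\le D$. Let $0\neq f\in\mathcal G_K$, put $R=R_K(f)$, and let $\mu$ be a probability measure on $B_d(r)$. For every $N\ge1$, some network of depth $D$ and size at most $N$ satisfies*
$$\int(f-\hat f)^2d\mu\le C\,(C_f^0)^2\left[\Big(\frac{DR^{1/D}}{N}\Big)^{D/K}+\frac{DR^{1/(2D-1)}}{N}\right].\tag{3}$$
*If $N\le DR$, the second term can be omitted, so that (2) holds.*

The proof is in Section 6. The next theorem shows that the exponent reached at $K=D-\frac12$ is the best possible.

**Theorem 2.** *There are universal constants $c_0,R_0>0$ with the following property. Let $D\ge2$, $R\ge\max(R_0,2^D)$ and $DR^{1/D}\le N\le DR$. Then there is a dimension $d$ in which every network of depth at most $D$ and size at most $N$ satisfies*
$$\int(f_{d,R}-\hat f)^2d\mu_d\ge c_0\Big(\frac{DR^{1/D}}N\Big)^{\frac{2D}{2D-1}}.$$

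**Remark 1.** Apply Theorem 1 with $K=D-\frac12$ to Example 1. Together with Theorem 2, and under its hypotheses, this gives
$$\mathcal E(D,N,R)\asymp\Big(\frac{DR^{1/D}}N\Big)^{\frac{2D}{2D-1}}$$
with universal constants. For fixed $D$, and up to constants, the range of $N$ is the one in which $D$ layers can follow a sinusoid of frequency $R$ and one layer cannot.

**Remark 2.** If $D>K+\frac12$, then $D/K>\gamma$. Take $N=DR$ in Theorem 2 and let $R\to\infty$ through the integers. This shows that (2) fails even when $N\le DR_K(f)$, and even if its constant may depend on $D$ and $K$.

**Remark 3.** For $N>DR$ we do not determine $\mathcal E$. There Theorem 1 improves the bound $DR^{1/D}/N$ to $DR^{1/(2D-1)}/N$, for which the construction of [2] uses $2D-1$ layers. It does not improve the exponent of $N$ for a fixed $f$ as $N\to\infty$. Thus we answer the question in Remark 2 of [2] only for $N\le DR$.

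Theorem 2 follows from a general lower bound for functions that are curved in many directions.

**Theorem 3 (Direct sum).** *There is a universal $c\in(0,1)$ with the following property. Let $d,D\ge1$ and $\omega\ge2$, and let $X$ be uniform on $[-1,1]^d$. Suppose that $f\in C^3(\mathbb R^d)$ satisfies, on this cube and for all $v$,*
$$\|\nabla^2f\|_{\rm op}\le\omega^2,\qquad\|\partial_v\nabla^2f\|_F\le\omega^3\|v\|,\qquad\mathbb E\|\nabla^2f(X)\|_F^2\ge\tfrac14d\,\omega^4.$$
*Then every network of depth at most $D$ and size at most $c\,d\,\kappa_D(\omega)$ satisfies*
$$\mathbb P\big(|f(X)-\hat f(X)|>c\sqrt d\big)\ge c .$$
*In particular, its square loss is at least $c^3d$.*

The function $\sum_i\cos(\omega x_i)$ meets the hypotheses, because its Hessian is diagonal and $\mathbb E\cos^2(\omega X_1)=\frac12+\frac{\sin2\omega}{4\omega}\ge\frac38$. The proof also allows skip connections. We have not optimized $c$.

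**Remark 4.** Theorem 3 is sharp in $d$, $D$ and $\omega$ simultaneously. Put $D'=\min(D,\lceil\log\omega\rceil)$. Then $D'\omega^{1/D'}\le C\kappa_D(\omega)$: if $D'=D$ this follows from $\omega^{1/D}\ge e^{1/2}$, and otherwise from $\kappa_D(\omega)\ge\log\omega$. By (2), each $\cos(\omega x_i)$ can be approximated with loss $\delta\in(0,1)$ by $C\kappa_D(\omega)/\delta$ units in $D'$ layers. The $d$ errors are independent. After subtracting their means, the sum has loss at most $\delta d$ and size $O(d\kappa_D(\omega)/\delta)$.

**Remark 5.** The function $\omega^2\|x\|^2/2$ also meets the hypotheses. Hence approximating $\|x\|^2/2$ on the cube with $N$ units incurs loss at least
$$c^3d\,\min\Big\{\tfrac1{16},\ \big(1+\tfrac{N}{cdD}\big)^{-4D}\Big\}.$$
Here the budget is $N/d$ units per coordinate, whereas restriction to a line [7, 8] credits a single direction with all $N$ units.

## 5 Technical Results

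The lemmas of this section are proved in Appendix A.

### 5.1 Triangle Waves

Let $T(t)=\operatorname{dist}(t,\mathbb Z)$. The first two lemmas are variants of constructions in [2, 3].

**Lemma 1 (Representation).** *If $f$ is given by (1), then $f(x)=\mathbb E[a\,T(\langle\zeta,x\rangle+\phi)]$ for a random triple with $|a|\le\pi^2C_f^0$, $2\pi\zeta\sim\nu_f$ and $\phi\in[0,1)$.*

**Lemma 2 (Folding).** *Let $D,q\ge2$ and $W\ge1$ be integers. Some network of depth $D-1$ and size at most $C(W+D)q$ computes a function $\Phi_W:\mathbb R\to[0,\frac12]$ that equals $T$ on $[-Wq^{D-1},Wq^{D-1}]$.*

### 5.2 Barrier Metrics

Let $P=\{x:s_j(x)>0\text{ for all }j\}$ be nonempty and bounded. Here the $s_j$ are finitely many affine functions with gradients $w_j\ne0$, and redundant constraints are allowed. A *barrier metric* on $P$ is a matrix field
$$G(x)=\lambda I+\sum_j\alpha_j\frac{w_jw_j^{\mathsf T}}{s_j(x)^2},\qquad\lambda\ge0,\quad\alpha_j\ge1 .$$
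It is positive definite because $P$ is bounded. With $M=G^{-1}$, define for vectors $v,b$ and matrices $Z$
$$|v|_G^2=\langle v,Gv\rangle,\qquad|b|_M^2=\langle b,Mb\rangle,\qquad\|Z\|_M=\|M^{1/2}ZM^{1/2}\|_F .$$
We write $\mathbb E_P$ and $\mathbb P_P$ for the uniform distribution on $P$, and $\nabla b$ for the Jacobian of a vector field $b$.

**Lemma 3 (Integration by parts).**

1. *If $u$ is a $C^1$ vector field on $P$ with $|u|_G$ and $\operatorname{div}u$ bounded, then $\mathbb E_P\operatorname{div}u=0$.*
2. *If $b$ is a $C^2$ vector field with $|b|_M\le1$ and $\|\nabla b\|_M\le\beta$ on $P$, then $\operatorname{div}(Mb)$ is bounded and $\mathbb E_P(\operatorname{div}(Mb))^2\le(\beta+2)^2$.*

The second bound involves neither the dimension nor the number of constraints. It rests on the Frobenius form of self-concordance used by Laddha, Lee and Vempala [13].

### 5.3 Anti-Concentration

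Let $g\in C^3(P)$ and $H=\nabla^2g$, and let $h\ge0$ be a constant with $\|H\|_M\le h$ on $P$. Put
$$\Gamma=|\nabla g|_M^2,\qquad S=\sqrt{h^2+\Gamma},\qquad\rho=\Gamma/S^2\in[0,1],$$
and assume that $S>0$ on $P$. The next lemma says that $g$ is seldom small where its gradient is large.

**Lemma 4.** *For all $t>0$, we have $\mathbb E_P\big[\rho\,\mathbf 1\{|g|\le tS\}\big]\le16t$. In particular, an affine function $s$ with gradient $w\neq0$ satisfies*
$$\mathbb P_P\big(|s|\le t|w|_M\big)\le16t.\tag{4}$$

A large Hessian in turn forces a large gradient.

**Lemma 5.** *Suppose that $G\succeq I$, $\|H\|_{\rm op}\le1$ and $\|\partial_vH\|_F\le\|v\|$ on $P$. Then one may take $h=\sqrt d$, and with this choice*
$$\mathbb E_P\|H\|_M^2\le9d\,\mathbb E_P\sqrt\rho.$$

## 6 Proof of Theorem 1

By scaling, assume that $r=1$.

### 6.1 Bounded Frequencies

**Lemma 6.** *Let $D,q\ge2$ and $m\ge1$ be integers. Let $f$ have bandwidth $R\le\min(\sqrt m\,q^D,\ q^{2D-1})$. Then some network of depth $D$ and size at most $CDmq$ has loss at most $C(C_f^0)^2/m$.*

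*Proof.* Normalize $C_f^0=1$ and take $(a,\zeta,\phi)$ from Lemma 1, so that $\|\zeta\|\le R$. Put $k=\lceil R^2q^{-2D}\rceil$. The hypothesis gives
$$k\le m,\qquad k\le q^{2D-2},\qquad R^2/k\le q^{2D}.$$
Adding coordinates that vanish under $\mu$, we may assume $d>k$.

Let $\Pi$ be the projection onto $k$ leading eigenvectors of $\int xx^{\mathsf T}d\mu$. This matrix has trace at most $1$, so its other eigenvalues are at most $1/k$. Hence $u(x)=\langle\zeta,x-\Pi x\rangle$ satisfies
$$\int u^2d\mu\le R^2/k\le q^{2D}.\tag{5}$$

**The shared quantizer.** We use a random rotation followed by unbiased rounding, as in distributed mean estimation [15]. Let $o_1,\dots,o_k$ be a uniformly random orthonormal basis of the range of $\Pi$. Put $y_i=\langle o_i,x\rangle$ and $\eta_i=\langle o_i,\zeta\rangle$. For fixed $x\in B_d(1)$ and fixed $\zeta$, the moments of the uniform measure on the sphere give
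$$\mathbb E\,y_i^8\le105/k^4,\qquad\mathbb E\,\eta_i^4\le3R^4/k^2.\tag{6}$$

Let $I_0=[0,k^{-1/2}]$ and $I_l=[2^{l-1}k^{-1/2},2^lk^{-1/2}]$ for $1\le l\le\lceil\frac12\log_2k\rceil$. Cut each $I_l$ into $\lceil q2^{-l}\rceil$ equal pieces, and reflect the pieces about $0$. The resulting grid covers $[-1,1]$ with at most $4q+\log_2k+4\le CDq$ pieces. A piece containing $y$ has length at most $(1+2ky^2)/(q\sqrt k)$.

For each $i$ and each piece, draw an independent threshold $\tau$ uniformly from that piece. Round $y_i$ to the right endpoint of its piece if $y_i\ge\tau$, and to the left endpoint otherwise. Call the result $Q_i$. Averaging over the thresholds gives $\mathbb EQ_i=y_i$.

The basis and the thresholds will be common to all samples. They define at most $CDkq\le CDmq$ *shared indicators* $\mathbf 1\{y_i\ge\tau\}$.

**Removing whole periods.** With independent $V_i\sim\mathsf{Unif}[0,1]$, define
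$$J=\sum_{i=1}^k\lfloor\eta_iQ_i+V_i\rfloor,\qquad\Delta=\langle\zeta,\Pi x\rangle-J .$$
The $i$th summand of $J$ is a step function of $y_i$ that jumps only at the thresholds. So the integer $J$ is an affine combination of the shared indicators.

Given $x$, $\zeta$ and the basis, the variables $\eta_iy_i-\lfloor\eta_iQ_i+V_i\rfloor$ are independent and centered. The $i$th has variance at most $\eta_i^2(1+2ky_i^2)^2/(q^2k)+1$. By (6) and Cauchy–Schwarz,
$$\mathbb E\Delta^2\le\frac{CR^2}{q^2k}+k\le Cq^{2D-2}.\tag{7}$$

For $l\ge0$, let $u_l$ be $u$ clipped to $[-2^lq^D,2^lq^D]$, and put $J_l=q^{D-1}\lfloor u_l/q^{D-1}\rfloor$. This integer is an affine combination of $2^{l+1}q$ indicators of the form $\mathbf 1\{u\ge\tau\}$. Define
$$Y_l=\Phi_{3\cdot2^l}\big(\langle\zeta,x\rangle+\phi-J-J_l\big),\qquad Y_\infty=T(\langle\zeta,x\rangle+\phi).$$

The argument of $\Phi_{3\cdot2^l}$ equals $\Delta+(u-J_l)+\phi$. If $|u|\le2^lq^D$ and $|\Delta|\le2^lq^{D-1}$, its absolute value is at most $3\cdot2^lq^{D-1}$. In that case $Y_l=Y_\infty$, since $T$ has period $1$. For $x\sim\mu$, (5) and (7) therefore give
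$$\mathbb P(Y_l\ne Y_\infty)\le C4^{-l}.\tag{8}$$
Moreover $u$ and $\Delta$ are bounded, so $Y_l=Y_\infty$ on the whole ball for all large $l$.

**Sampling.** We remove the clipping bias by choosing the level at random, following Rhee and Glynn [16]. Let $l^*$ be independent of everything else, with $\mathbb P(l^*=l)=p_l=2\cdot3^{-l-1}$. Put $Y_{-1}=0$ and
$$Z=a\,(Y_{l^*}-Y_{l^*-1})/p_{l^*}.$$
Given the basis and the thresholds, $Z(x)$ has mean $f(x)$, by telescoping and Lemma 1. By (8),
$$\mathbb E\int Z^2d\mu\le C\sum_{l\ge0}3^l4^{-l}\le C.$$

Allow indicator units in the first layer for the moment. That layer computes all the indicators, and passes on $\langle\zeta,x\rangle$ using two ReLUs. Lemma 2 supplies the other $D-1$ layers. Apart from the shared indicators, $Z$ uses at most $C(2^{l^*}+D)q$ units, and this has expectation at most $CDq$.

Average $m$ copies of $Z$ that are independent given the basis and the thresholds. The expected loss is at most $C/m$ and the expected size is at most $CDmq$. By Markov's inequality, some realization is within a factor $3$ of both bounds.

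Fix this realization, and replace each indicator $\mathbf 1\{t\ge\tau\}$ by
$$\big(\mathsf{ReLU}(t-\tau+\delta)-\mathsf{ReLU}(t-\tau)\big)/\delta .$$
This at most doubles the size. Every $\Phi_W$ is bounded and continuous, so the outputs converge pointwise and boundedly as $\delta\downarrow0$. Dominated convergence finishes the proof. ∎

**Choosing the parameters.** Let $f$ have bandwidth $R\ge1$, let $n>0$ be real, and put
$$\epsilon=\max\big\{(R^{1/D}/n)^\gamma,\ R^{1/(2D-1)}/n\big\}.$$
If $\epsilon\ge1$, use the zero network, whose loss is at most $(C^0_f)^2$. Otherwise take $m=\lceil1/\epsilon\rceil$ and $q=\lceil2\epsilon n\rceil$. Since $\epsilon n\ge R^{1/(2D-1)}\ge1$, we have $q\ge2$, $q^{2D-1}\ge R$ and $mq\le6n$. Also $\sqrt m\,q^D\ge\epsilon^{D-1/2}n^D\ge R$, so Lemma 6 applies.

In both cases the size is at most $CDn$. As $D/K\le\gamma$, the loss is at most
$$C(C_f^0)^2\min(1,\epsilon)\le C(C_f^0)^2\big[(R^{1/D}/n)^{D/K}+R^{1/(2D-1)}/n\big].\tag{9}$$

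### 6.2 General Frequencies

Now let $f\in\mathcal G_K$, $R=R_K(f)$ and $R_j=2^{jK}R$. Write $f=\sum_{j\ge0}f_j$, where $f_0$ carries the frequencies $\|\xi\|\le R$ and $f_j$ carries $R_{j-1}<\|\xi\|\le R_j$. Since $\mathbb E_{\nu_f}\|\xi\|^{1/K}\le R^{1/K}$, Markov's inequality gives $C^0_{f_j}\le2^{1-j}C_f^0$.

Apply (9) to $f_j$ with bandwidth $R_j$ and budget $n_j=2^{-j/2}n$, where $n=N/(C_1D)$ and $C_1$ is a large universal constant. All but finitely many of these networks are zero. Their sum $\hat f$ has depth $D$ and size at most $N$. We have $D/K\le\frac43$ and $K/(2D-1)\le\frac23$, so the triangle inequality gives
$$\|f-\hat f\|_{L^2(\mu)}\le CC_f^0\sum_{j\ge0}2^{-j}\Big[2^{5j/6}\Big(\frac{R^{1/D}}n\Big)^{\frac D{2K}}+2^{7j/12}\Big(\frac{R^{1/(2D-1)}}n\Big)^{\frac12}\Big].$$
Both series converge, which proves (3).

For the last assertion, put $z=DR^{1/D}/N$. The condition $N\le DR$ is equivalent to $DR^{1/(2D-1)}/N\le z^\gamma$. If $z\le1$, then $z^\gamma\le z^{D/K}$. If $z>1$, the zero network already satisfies (2). ∎

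## 7 Proofs of Theorems 2 and 3

### 7.1 The Barrier Metric of a Network

Fix a network of depth at most $D$ and size $N$, and a number $\Lambda\ge1$. If there are fewer than $D$ layers, regard the last ones as empty. Let $\Omega=(-\omega,\omega)^d$. In Sections 7.1 and 7.2, expectations refer to a uniform point of $\Omega$.

We define partitions $\mathcal P_0,\dots,\mathcal P_D$ of $\Omega$, up to null sets, into open polyhedra. We also define matrix fields $G_\ell$ that are barrier metrics on each cell of $\mathcal P_\ell$. Start with $\mathcal P_0=\{\Omega\}$ and
$$G_0=\operatorname{diag}\big((\omega-x_i)^{-2}+(\omega+x_i)^{-2}\big).$$

On a cell $P\in\mathcal P_{\ell-1}$, the inputs to the units of layer $\ell$ are affine. Let $s_j$ range over those that are not constant, with gradients $w_j$. Cut $P$ along their zero sets to obtain cells of $\mathcal P_\ell$, and put
$$G_\ell=\Lambda^2G_{\ell-1}+\sum_j\frac{w_jw_j^{\mathsf T}}{s_j^2}.$$
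On each new cell this is a barrier metric, after changing the signs of some $s_j$. The network is affine on every cell of $\mathcal P_D$.

**Lemma 7.** *Let $L=\omega/\Lambda^D$. Then $L^2G_D\succeq I$, and*
$$\mathbb E\log\det(L^2G_D)\le3d+16\pi N/\Lambda .$$

*Proof.* We have $L^2G_D\succeq\omega^2G_0\succeq I$. The variable $U=1-|x_i|/\omega$ is uniform on $[0,1]$, so
$$\mathbb E\log\det(\omega^2G_0)\le d\,\mathbb E\log(2/U^2)=d(2+\log2)\le3d.$$

Fix $P\in\mathcal P_{\ell-1}$ and put $z_j=|s_j|/\langle w_j,G_{\ell-1}^{-1}w_j\rangle^{1/2}$. Hadamard's inequality for the Gram matrix gives $\det(I+\sum_ju_ju_j^{\mathsf T})\le\prod_j(1+\|u_j\|^2)$ for any vectors $u_j$. Hence
$$\log\det G_\ell-\log\det(\Lambda^2G_{\ell-1})\le\sum_j\psi(z_j),\qquad\psi(t)=\log\big(1+(\Lambda t)^{-2}\big).$$
By (4), $\mathbb P_P(z_j\le t)\le16t$. Since $\psi$ decreases to $0$,
$$\mathbb E_P\,\psi(z_j)\le\int_0^\infty16t\,(-\psi'(t))\,dt=16\int_0^\infty\psi(t)\,dt=\frac{16\pi}\Lambda .$$
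Average over the cells, then sum over the units and the layers. ∎

### 7.2 Proof of Theorem 3

It is enough to treat $\omega\ge\omega_0:=e^{100}$. Indeed, if $2\le\omega<\omega_0$, then $(\omega_0/\omega)^2f$ satisfies the hypotheses with parameter $\omega_0$, and $\kappa_D(\omega)\le\kappa_D(\omega_0)$. The conclusion for $f$ follows after decreasing $c$ by a universal factor.

Replace $f$ and $\hat f$ by $f(\cdot/\omega)$ and $\hat f(\cdot/\omega)$. On $\Omega$, the Hessian $H=\nabla^2f$ now satisfies
$$\|H\|_{\rm op}\le1,\qquad\|\partial_vH\|_F\le\|v\|,\qquad\mathbb E\|H\|_F^2\ge d/4 .$$

**Choosing the scale.** Define $L$ by $\log L=\min(\log\omega,100D)\ge100$, and put $\Lambda=(\omega/L)^{1/D}\ge1$. Then
$$\Lambda\log L\ge e^{-100}\kappa_D(\omega).$$
If $\log L=100D$, this holds because $\Lambda=e^{-100}\omega^{1/D}$. Otherwise $L=\omega$ and $\Lambda=1$, and it follows from $e^y-1\le ye^y$ with $y=(\log\omega)/D\le100$. By taking $c$ small, we may therefore assume that
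$$N\le\frac{d\Lambda\log L}{2000}.$$

**Most directions remain long.** Let $G=I+G_D$ and $M=G^{-1}$. Then $G$ is a barrier metric on each cell of $\mathcal P_D$. Let $\lambda_1,\dots,\lambda_d\ge1$ be the eigenvalues of $L^2G_D$. Separating the cases $\lambda_i\le L$ and $\lambda_i>L$, we see that the eigenvalues of $I-M$ satisfy
$$\frac{\lambda_i}{L^2+\lambda_i}\le\frac1L+\frac{\log\lambda_i}{\log L}.$$
Lemma 7 now gives
$$\mathbb E\operatorname{tr}(I-M)\le d\Big(e^{-100}+\frac3{100}+\frac{16\pi}{2000}\Big)\le\frac d{16}.$$

Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_i\in(0,1]$. We have $m_im_j\ge1-(1-m_i)-(1-m_j)$, and each row of $H$ has norm at most $1$. Thus
$$\|H\|_M^2=\sum_{i,j}m_im_jH_{ij}^2\ge\|H\|_F^2-2\operatorname{tr}(I-M).$$
It follows that $\mathbb E\|H\|_M^2\ge d/8$.

**The error is large.** On each cell of $\mathcal P_D$, the error $g=f-\hat f$ has Hessian $H$. Apply Lemma 5 on each cell and average. This gives $\mathbb E\sqrt\rho\ge1/72$, so $\mathbb E\rho\ge72^{-2}$. Since $S\ge\sqrt d$ and $\rho\le1$, Lemma 4 yields
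$$72^{-2}\le\mathbb E\rho\le16t+\mathbb P\big(|g|>t\sqrt d\big).$$
Taking $t=72^{-2}/32$ proves the theorem. ∎

### 7.3 Proof of Theorem 2

Let $c$ be the constant of Theorem 3. Put $y=N/(DR^{1/D})$, so that $1\le y\le R^{1-1/D}$, and choose
$$d=\lceil(7y/c)^\gamma\rceil,\qquad\omega=R/\sqrt d .$$
With $C_2=2(7/c)^2$, we have $d\le C_2y^\gamma\le C_2R$.

Take $R_0=C_2^2$. Then $\omega\ge R^{1/4}\ge2$. Since $R\ge2^D$, we also have $\omega^{1/D}\ge2^{1/4}$, and so $\kappa_D(\omega)\ge D\omega^{1/D}/7$. Using $1-\frac1{2D}=\frac1\gamma$, we obtain
$$c\,d\,\kappa_D(\omega)\ge\frac c7\,D\,R^{1/D}d^{1/\gamma}\ge N .$$

Under the substitution $x=rX/\sqrt d$, the measure $\mu_d$ becomes uniform on $[-1,1]^d$ and $d\cdot f_{d,R}$ becomes $\sum_i\cos(\omega X_i)$. Theorem 3, applied to the network $d\cdot\hat f$, gives
$$\int(f_{d,R}-\hat f)^2d\mu_d\ge\frac{c^3}d\ge\frac{c^3}{C_2}\,y^{-\gamma}.$$
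This is the claimed bound. ∎

## A Supplementary Material

### A.1 Triangle Waves - Proofs

*Proof of Lemma 1.* The function $T$ is even and $1$-periodic, and $\int_0^1T(t)\cos(2\pi t)\,dt=-1/\pi^2$. For $U\sim\mathsf{Unif}[0,1]$, this gives
$$\cos(2\pi t)=-\pi^2\,\mathbb E[\cos(2\pi U)\,T(t+U)].$$
Insert this into (1). Take $a=-\pi^2C_f^0\cos(2\pi U)$ and $\zeta=\xi/2\pi$, and let $\phi$ be the fractional part of $U+\theta(\xi)/2\pi$. ∎

*Proof of Lemma 2.* Let $T_p(t)=\operatorname{dist}(t,p\mathbb Z)$. Since $T_{pq}(t)\equiv\pm t\pmod p$, we have $T_p\circ T_{pq}=T_p$.

The first layer computes $T_{q^{D-2}}$ on $[-Wq^{D-1},Wq^{D-1}]$, extended by zero. For $p=q^{D-3},\dots,q,1$ in turn, a further layer computes $T_p$ on $[0,pq]$, extended by zero. These functions are continuous, piecewise linear and compactly supported, so each needs one ReLU per breakpoint. The first has $4Wq+1$ breakpoints and each of the others has $2q+1$. Their composition takes values in $[0,\frac12]$ and equals $T_1=T$ on the stated interval. ∎

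### A.2 Barrier Metrics - Proofs

We use the following consequences of the definitions and of Cauchy–Schwarz:
$$|Mb|_G=|b|_M,\qquad|ZMb|_M\le\|Z\|_M|b|_M,\qquad\|b\,b'^{\mathsf T}\|_M=|b|_M|b'|_M,$$
$$|\operatorname{tr}(MZ)|\le\sqrt d\,\|Z\|_M,\qquad|\operatorname{tr}(MZMZ')|\le\|Z\|_M\|Z'\|_M .$$

For a vector $v$, put $t_j=\langle w_j,v\rangle/s_j$. Since $\alpha_j\ge1$, we have $\sum_jt_j^2\le|v|_G^2$. Differentiation gives
$$\partial_vG=-2\sum_j\alpha_jt_j\frac{w_jw_j^{\mathsf T}}{s_j^2},$$
so $(\partial_vG)u=(\partial_uG)v$ for all $u,v$.

Let $A$ be the matrix with columns $\sqrt{\alpha_j}\,M^{1/2}w_j/s_j$. Then $AA^{\mathsf T}\preceq I$ and $M^{1/2}(\partial_vG)M^{1/2}=-2A\operatorname{diag}(t_j)A^{\mathsf T}$. Hence
$$\|\partial_vG\|_M\le2|v|_G.\tag{10}$$
If $b$ is a vector field and $v=Mb$, then differentiating $Gv=b$ and using the symmetry above gives
$$\nabla v=M(\nabla b-\partial_vG).\tag{11}$$

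*Proof of Lemma 3.* For Item 1, apply the divergence theorem on $P_\delta=\{x:s_j(x)>\delta\text{ for all }j\}$. On a facet where $s_j=\delta$, we have $|\langle w_j,u\rangle|\le\delta|u|_G$. By convexity, the surface area of $P_\delta$ is at most that of $P$. So the flux tends to $0$ with $\delta$, and dominated convergence gives the claim.

For Item 2, put $v=Mb$ and $Z=\nabla b-\partial_vG$. By (10) and (11), $\nabla v=MZ$ and $\|Z\|_M\le\beta+2$. Thus $\operatorname{div}v$ and $|(\nabla v)v|_G$ are bounded, and $|\operatorname{tr}((\nabla v)^2)|\le(\beta+2)^2$. The field $u=(\operatorname{div}v)v-(\nabla v)v$ satisfies Bochner's identity
$$\operatorname{div}u=(\operatorname{div}v)^2-\operatorname{tr}\big((\nabla v)^2\big).$$
Item 1 applies to $u$ and gives the bound. ∎

### A.3 Anti-Concentration - Proofs

The proof of Lemma 4 adapts the integration by parts that bounds densities in Malliavin calculus [17].

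Put $p=M\nabla g$, so that $|p|_G=\sqrt\Gamma$. Differentiating $\Gamma=\langle\nabla g,M\nabla g\rangle$ gives $\nabla\Gamma=(2H-\partial_pG)p$. By (10),
$$|\nabla\Gamma|_M\le2h\sqrt\Gamma+2\Gamma\le3S^2,\qquad\text{and so}\qquad|\nabla S|_M\le\tfrac32S.\tag{12}$$

*Proof of Lemma 4.* Let $b=\nabla g/S$ and $v=Mb$. Then $|b|_M\le1$. By (12), the Jacobian $\nabla b=H/S-\nabla g(\nabla S)^{\mathsf T}/S^2$ satisfies $\|\nabla b\|_M\le\frac52$. Lemma 3 shows that $\operatorname{div}v$ is bounded and that $\mathbb E_P|\operatorname{div}v|\le\frac92$.

Put $z=g/S$. Then $\partial_vz=\rho-z\,\partial_vS/S$, so (12) gives $|\partial_vz-\rho|\le\frac32|z|$. The function $\chi(z)=t\arctan(z/t)$ satisfies
$$|\chi|\le\frac{\pi t}2,\qquad|z\chi'(z)|\le\frac t2,\qquad\tfrac12\mathbf 1\{|z|\le t\}\le\chi'(z)\le1 .$$
The field $\chi(z)v$ has bounded $G$-norm, and its divergence $\chi'(z)\partial_vz+\chi(z)\operatorname{div}v$ is bounded. By Item 1 of Lemma 3, this divergence has mean zero. Therefore
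$$\tfrac12\,\mathbb E_P\big[\rho\,\mathbf 1\{|z|\le t\}\big]\le\mathbb E_P[\rho\,\chi'(z)]\le\frac{3t}4+\frac{9\pi t}4\le8t .$$
For (4), take $g=s$ and $h=0$, so that $\rho=1$ and $S=|w|_M$. ∎

*Proof of Lemma 5.* Since $M\preceq I$, we have
$$\|H\|_M\le\|H\|_F\le\sqrt d,\qquad\|\partial_pH\|_M\le\|p\|\le\sqrt\Gamma .$$
Let $v=MHp$, so that $|v|_G=|Hp|_M\le\|p\|\le\sqrt\Gamma$.

By (11) and the symmetry of third derivatives, the Jacobian of $Hp$ is $\partial_pH+HM(H-\partial_pG)$. A second use of (11) gives
$$\operatorname{div}v=\|H\|_M^2+\operatorname{tr}(M\,\partial_pH)-\operatorname{tr}(MHM\,\partial_pG)-\operatorname{tr}(M\,\partial_vG).$$
By (10) and the bounds above, the three traces are at most $\sqrt{d\Gamma}$, $2\sqrt{d\Gamma}$ and $2\sqrt{d\Gamma}$ in absolute value. By (12), $|\partial_v\Gamma|\le3S^2\sqrt\Gamma$. Hence the field $u=v/S^2$ satisfies
$$\Big|\operatorname{div}u-\frac{\|H\|_M^2}{S^2}\Big|\le\frac{8\sqrt{d\Gamma}}{S^2}\le8\sqrt\rho .$$

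Both $|u|_G$ and $\operatorname{div}u$ are bounded, so Lemma 3 yields $\mathbb E_P[\|H\|_M^2/S^2]\le8\,\mathbb E_P\sqrt\rho$. Finally, $1/S^2=(1-\rho)/d$, and so
$$\frac{\|H\|_M^2}{S^2}\ge\frac{\|H\|_M^2}d-\rho\ge\frac{\|H\|_M^2}d-\sqrt\rho .$$
Combining the last two inequalities proves the lemma. ∎
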